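# ON THE LEAST MAXIMUM DEVIATION OF A NEARLY EFFICIENT DENSITY ESTIMATE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary.

Fix $0<\alpha\le1$, $L>0$ and $0<m<\frac14$. Let $\mathcal F$ consist of the densities on $R^1$ which satisfy $f\ge m$ and $|f(x)-f(y)|\le L|x-y|^\alpha$ on $[-2,2]$. Given a sample $X_1,\dots,X_n$ from $f\in\mathcal F$, put

$$f_n(x)=\frac\tau n\sum_{i=1}^nK(\tau(x-X_i)),\qquad K(y)=\frac{1+\alpha}{2\alpha}(1-|y|^\alpha)_+ .\tag{1.1}$$

We assume throughout that $n=o(\tau^{1+2\alpha})$ and that $\tau^\gamma=o(n)$ for some $\gamma>1$. This is the whole range of Woodroofe's Theorem 3.1 in [13].

With $r=1/(1+2\alpha)$, the largest bias of $f_n$ on $[-1,1]$ is $b=rL\tau^{-\alpha}$. Its variance is asymptotic to $s^2f(x)$, where $s=\|K\|_2(\tau/n)^{1/2}$. By Schwarz's inequality, no non-negative kernel with the same largest bias has a smaller $L_2$ norm. Write $\Delta(T,f)=\sup_{|x|\le1}|T(x)-f(x)|/f(x)^{1/2}$. Woodroofe's theorem gives

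$$p\lim_{n\to\infty}\ \Delta(f_n,f)\big/s(2\log\tau)^{1/2}=1.\tag{1.2}$$

We determine how far (1.2) can be improved by an arbitrary estimate which is nearly as good as $f_n$ at each point. Let $\mathcal C_n(\epsilon)$ be the class of all estimates $T$, linear or not, such that

$$|E_fT(x)-f(x)|\le b,\qquad \operatorname{Var}_fT(x)\le(1+\epsilon)\operatorname{Var}_ff_n(x)\tag{1.3}$$

for all $f\in\mathcal F$ and $|x|\le1$. Let $\epsilon_n\ge0$ be bounded; if $\alpha<\frac14$, suppose also that $\epsilon_n\ge\tau^{-4\alpha}$. Theorems 3.1 and 4.1 show that the least bound on $\Delta$ attainable in $\mathcal C_n(\epsilon_n)$, with probability tending to one uniformly on $\mathcal F$, is asymptotic to

$$R_n=\min\{\Lambda(s,w,\epsilon_n),\ s(2\log\tau)^{1/2}\},\qquad w=\frac{L^r}{m^{r/2}}\Big(\frac{(1+\alpha)\log n}{2\alpha^2n}\Big)^{\alpha r}.\tag{1.4}$$

Here $\Lambda$ is the function defined in (2.4). Three cases show what the formula contains.

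(a) If $\epsilon_n=\tau^{-\mu}$ with $0<\mu\le\min(1,4\alpha)$, the constant 1 in (1.2) can be lowered to $\mu^{1/2}$ and no further. For $\alpha\ge\frac14$ and $\epsilon_n\le1/\tau$, no estimate improves on (1.2) uniformly on $\mathcal F$.

(b) If $\epsilon>0$ is fixed and $w=o(s)$, the logarithm disappears: $R_n\sim\kappa(\epsilon)s$ with an explicit $\kappa$. At 95 per cent efficiency $\kappa\approx1.64$, and $\kappa=(\pi/2)^{1/2}$ for $\epsilon\ge\pi/2-1$. The condition $w=o(s)$ holds whenever $n=O(\tau^\delta)$ with $\delta<1+2\alpha$.

(c) If $\epsilon_n\to0$, then $R_n\sim s(2\log\min(1/\epsilon_n,\tau))^{1/2}+2^rw$.

The estimate which attains $R_n$ uses the values of $\alpha$, $L$ and $m$. When $\alpha<\frac14$ and $\epsilon_n<\tau^{-4\alpha}$, the bound $R_n$ is still attained, but we do not claim that it is least.

The later refinements of [13], such as [1], [12] and [6], describe the kernel estimate itself. Without (1.3), the exact minimax constant for the uniform norm was found by Korostelev [9] and Donoho [4], and for densities by Korostelev and Nussbaum [10]. Our $w$ is their expression at the level $m$, divided by $m^{1/2}$. Low [11] found the exact exchange between bias and variance at one point in white noise. Derumigny and Schmidt-Hieber [2], [3] gave lower bounds in other models, and for integrated variance and pointwise mean absolute deviation. None of these results determines the maximum deviation under (1.3).

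We borrow independent perturbations in many cells from [9], optimal recovery kernels from [4], and the information inequality along a least favorable path from [11]. The extremal problem defining $\kappa$ is Hampel's [7], and its solution is Huber's function [8]. Limiting the displacement of one estimate from another goes back to Efron and Morris [5].

Section 2 defines $\Lambda$. Section 3 proves the lower bound, and Section 4 constructs the estimate. A moment calculation needed in Section 4 is carried out in Section 5.

## 2. Preliminaries.

The letter $Z$ denotes a standard normal variable, $\Phi$ its distribution function, and med the median of three numbers. Positive constants $c,C$ may change from line to line. They, and all order symbols, are uniform in $f\in\mathcal F$ and $|x|\le1$, and inequalities are asserted for large $n$. Hölder constants refer to the exponent $\alpha$. Estimates are jointly measurable in $x$ and the sample. Every $f\in\mathcal F$ is bounded on $[-2,2]$ by $M=1+4L$.

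Let $Q=\int(1-|y|^\alpha)_+^2dy=4\alpha^2r/(1+\alpha)$, and define $A$ and $\ell$ by $A=L\ell^\alpha=m^{1/2}w$. Then

$$Qn\ell w^2=2r\log n.\tag{2.1}$$

With $\rho=b/s$, the assumptions on $\tau$ give

$$c/n\le\rho\to0,\qquad s\le n^{-c},\qquad \tau\ell\asymp\rho^{-2r}(\log n)^r,\qquad w=o(s(\log\tau)^{1/2}).\tag{2.2}$$

Let $H$ be the set of functions $g$ on $[-1,1]$ with $g(0)=0$ and Hölder constant at most one. For $g\in H$ define $u(g)>0$ by

$$\int_{-1}^1(u(g)-|y|^\alpha-g(y))_+^2\,dy=Q.\tag{2.3}$$

Let $\mathcal X(\epsilon)$ be the set of bounded Borel functions $\chi$ with
$$E\chi(Z)=0,\qquad EZ\chi(Z)=1,\qquad E\chi(Z)^2\le1+\epsilon .$$
For $\epsilon>0$ put $\kappa(\epsilon)=\inf_{\chi\in\mathcal X(\epsilon)}\sup|\chi|$ and

$$\Lambda(s,w,\epsilon)=\sup_{g\in H}\ \inf_{\chi\in\mathcal X(\epsilon)}\max\{s\sup\chi+wu(-g),\ s\sup(-\chi)+wu(g)\}.\tag{2.4}$$

Put $\Lambda(s,w,0)=\infty$.

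**Lemma 2.1.** (i) *We have $u(0)=1$, $u(g)\le u(|y|^\alpha)=2^r$, and $u(g)+u(-g)\le2$.*

(ii) *For $\delta>0$ there is a finite set $\mathcal K$ of Lipschitz probability densities, supported in $[-1,1]$ and vanishing near zero, such that for all $g\in H$*
$$\min_{G\in\mathcal K}\Big\{\int(|y|^\alpha+g)G\,dy+Q^{1/2}\|G\|_2\Big\}\le u(g)+\delta .$$

**Proof.** The two values in (i) follow by scaling, and $u$ is increasing in $g$. Let $\psi_g=(u(g)-|y|^\alpha-g)_+$ on $[-1,1]$. Then $(u(g)+u(-g)-2|y|^\alpha)_+\le\psi_g+\psi_{-g}$, and the right side has $L_2$ norm at most $2Q^{1/2}$. This gives the last assertion of (i).

By Schwarz's inequality, the expression in braces is at least $u(g)$ for every density $G$ on $[-1,1]$, with equality for $G=\psi_g/\int\psi_g$. Hence $u$ is continuous in the uniform norm. Approximate this $G$ in $L_2$ by densities of the required kind, and use the compactness of $H$. QED

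**Lemma 2.2.** (i) *$\Lambda$ is homogeneous of degree one in $(s,w)$, is continuous for $s,w\ge0$ and $\epsilon>0$, and satisfies*
$$\max\{s\kappa(\epsilon)+w,\ 2^rw\}\le\Lambda(s,w,\epsilon)\le s\kappa(\epsilon)+2^rw .$$

(ii) *As $\epsilon\to0$, $\Lambda(s,w,\epsilon)\sim s(2\log(1/\epsilon))^{1/2}+2^rw$ uniformly in $s,w>0$.*

(iii) *Let $\chi_k(t)=\operatorname{med}(-k,t,k)/P(|Z|\le k)$. If $1+\epsilon=E\chi_k(Z)^2$, then $\kappa(\epsilon)=k/P(|Z|\le k)$. This covers $0<\epsilon<\pi/2-1$. For all larger $\epsilon$, $\kappa(\epsilon)=(\pi/2)^{1/2}$.*

**Proof.** Homogeneity is clear, and the inequalities follow from Lemma 2.1. The function $\Lambda$ is Lipschitz in $w$, and finite and convex in $\epsilon$. It is continuous at $s>0$ because $\Lambda(s,w,\epsilon)\le\Lambda(ts,w,\epsilon)\le t\Lambda(s,w,\epsilon)$ for $t\ge1$, and at $s=0$ by the inequalities. Being monotone in each variable, it is jointly continuous.

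If $\chi\in\mathcal X(\epsilon)$, then $E(Z-\sup\chi)_+^2\le E(\chi(Z)-Z)^2\le\epsilon$. Both $\log E(Z-k)_+^2$ and $\log E(\chi_k(Z)-Z)^2$ are asymptotic to $-k^2/2$. So (ii) follows on taking $g=-|y|^\alpha$ for the lower bound and $\chi=\chi_k$ for the upper bound.

For $\chi\in\mathcal X(\epsilon)$ we have
$$1\le(1+\epsilon)^{1/2}(E\min(Z^2,k^2))^{1/2}+\sup|\chi|\,E(|Z|-k)_+ ,$$
with equality for $\chi_k$ at the stated $\epsilon$. Also $1\le\sup|\chi|\,E|Z|$, with equality for $(\pi/2)^{1/2}\operatorname{sgn}t$. Finally, $E\chi_k(Z)^2$ is continuous in $k$, with limits $\pi/2$ and $1$. QED

By passing to subsequences, it suffices to prove our theorems in two cases.

*Case I.* $\epsilon_n\to\epsilon>0$ and $(s,w)/(s+w)\to(s_0,w_0)$. Then $R_n\sim(s+w)\Lambda(s_0,w_0,\epsilon)$.

*Case II.* $\epsilon_n\to0$. Then $R_n\sim sk_n+2^rw$, where $k_n=(2\log\min(1/\epsilon_n,\tau))^{1/2}$.

Both equivalences follow from Lemma 2.2 and (2.2). In either case $\max(s,w)\le R_n\to0$.

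We also need the upper half of (1.2) in a form which is uniform in $f$.

**Lemma 2.3.** *Let $G$ be supported in $[-1,1]$ and have a finite Hölder constant. Let $n^{c-1}\le h\le n^{-c}$ and $\hat f(x)=(nh)^{-1}\sum G((X_i-x)/h)$. For each $\delta>0$, with probability tending to one uniformly on $\mathcal F$,*
$$|\hat f(x)-E\hat f(x)|\le(\|G\|_2+\delta)\big(2f(x)\log(1/h)/nh\big)^{1/2},\qquad |x|\le1 .$$

**Proof.** Fix a small $\eta>0$. On a grid of mesh $\eta h$, Bernstein's inequality and a union bound give the assertion with $\delta/3$ in place of $\delta$. Take a second grid of mesh $n^{-1-2/\alpha}$. The increment of $\hat f-E\hat f$ from one of its points to the nearest point of the first grid has variance at most $C\eta^{2\alpha}/nh$. By Bernstein's inequality, it exceeds $(\delta/3)(2m\log(1/h)/nh)^{1/2}$ in absolute value with probability at most $2\exp(-c\eta^{-2\alpha}\log n)$. For small $\eta$ the sum of these probabilities tends to zero. Between adjacent points of the second grid, $\hat f-E\hat f$ varies by $O(1/n)$. QED

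## 3. The lower bound.

**Theorem 3.1.** *Let $\epsilon_n\ge0$ be bounded, and suppose that $\alpha\ge\frac14$ or $\epsilon_n\ge\tau^{-4\alpha}$. If $T_n\in\mathcal C_n(\epsilon_n)$ and $0<\xi<1$, then*
$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal F}P_f(\Delta(T_n,f)>\xi R_n)>0 .$$
*If also $\epsilon_n\to0$, the supremum tends to one.*

**Proof.** Write $T=T_n$ and $R=\xi R_n$. Fix $g\in H$ and $0<\delta<(1-\xi)/4$. We perturb a constant density on two scales. Perturbations of width $\ell$ confine $T$ to a short interval at most of the sites. Perturbations of width $1/\tau$ force $T$ to follow the fluctuations of $f_n$ there.

**Lemma 3.1.** *Let $Y=2^{1/\alpha}$. There are functions $g_0,g_+,g_-$, supported in $[-Y,Y]$, bounded by 2, and with Hölder constants at most $1-\delta$, such that $g_0$ vanishes near zero and*
$$g_+(0)\ge u(g)-3\delta,\qquad g_-(0)\le-u(-g)+3\delta,\qquad\|g_\pm-g_0\|_2^2\le(1-\delta)^2Q .$$

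**Proof.** Extend $g$ by constants to $R^1$. Put $h_+=u(g)-|y|^\alpha$ and $h_-=|y|^\alpha-u(-g)$, and start with
$$g_0=\operatorname{med}(g,h_+,h_-),\qquad g_+=\max(g_0,h_+),\qquad g_-=\min(g_0,h_-).$$
These have Hölder constants at most one, and their values at zero are $0$, $u(g)$ and $-u(-g)$. They coincide where $h_+\le h_-$, hence for $|y|\ge1$ by Lemma 2.1. Elsewhere $|g_\pm-g_0|\le\psi_{\pm g}$, so that $\|g_\pm-g_0\|_2^2\le Q$. Now truncate each function at $\pm(2-|y|^\alpha)_+$, and compose it with $t\mapsto(1-\delta)(|t|-\delta)_+\operatorname{sgn}t$. QED

We use one of two designs. In Case II we may assume that $k_n^2/\log n$ converges. If its limit is positive, then $w=o(R_n)$, and we use the *dense design*:
$$N=\lfloor\tau/(Y+2)\rfloor,\qquad p_n=0,\qquad g_0=g_+=g_-=0 .$$
Otherwise, and in Case I, we use the *sparse design*, with the functions of Lemma 3.1 and
$$N=\lceil n^{r(1-\delta/2)}\rceil,\qquad p_n=n^{-\delta r/4}.$$

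Put $x_j=(j-\frac12)/N$ for $j=1,\dots,N$. Let $m'=m+2A$, $a=L\tau^{-\alpha}=o(A)$, and $\phi(y)=a(1-|\tau y|^\alpha)_+$. For $|t|\le1$ define
$$\phi_t=(m'+\phi)^{(1+t)/2}(m'-\phi)^{(1-t)/2}-m' .$$
The derivative of $\phi_t$ with respect to $\phi$ is $vz^{1-v}-(1-v)z^{-v}$, where $v=(1+t)/2$ and $z=(m'-\phi)/(m'+\phi)\in[\frac12,1]$. Each of the two terms lies in $[0,1]$. Hence $|\phi_t|\le\phi$, and $\phi_t$ has Hölder constant at most $L$. Let
$$e_{0,t}(y)=Ag_0(y/\ell)+\phi_t(y),\qquad e_{\pm,t}(y)=Ag_\pm(y/\ell).$$

For parameters $\theta_j\in\{0,+,-\}$ and $t_j\in[-1,1]$, and with $d=(1-4m')/2$, define

$$f(x)=\begin{cases}m'+\sum_je_{\theta_j,t_j}(x-x_j),&|x|\le2,\\ d-N\int(e_{\theta_j,t_j}-e_{0,t_j}),&2+(j-1)/N<x\le2+j/N,\\ d-\sum_j\int e_{0,t_j},&3<x\le4,\end{cases}\tag{3.1}$$

and $f=0$ elsewhere. This is a density, and $m\le f\le m'+2A$ on $[-2,2]$.

Each $e_{0,t}$ has Hölder constant at most $L$. Indeed, the only pairs of points needing attention have one point in the support of $\phi$ and the other at distance at least $c\ell$. For these, the margin $\delta$ in Lemma 3.1 absorbs $a=o(A)$. Distinct perturbations are separated by at least $Y/\tau$ in the dense design, and by a distance of larger order than $\ell$ in the sparse design. Thus $f\in\mathcal F$.

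Let all the parameters be independent, with $t_j$ uniform and $P(\theta_j=+)=P(\theta_j=-)=p_n$. From now on $P$ denotes the joint law of parameters and sample, and $\Delta=\Delta(T,f)$. Put $R'=R(m'+2A)^{1/2}$, and let $V$ be the set of $j$ for which

$$Ag_+(0)-R'\le T(x_j)-m'\le Ag_-(0)+R'\tag{3.2}$$

fails. In the dense design, $\Delta\le R$ implies that $V$ is empty.

**Lemma 3.2.** *In the sparse design there is $c_1>0$ such that $P(\Delta\le R,\ |V|\ge Nn^{-c_1})\to0$.*

**Proof.** Given all the $t_j$, the likelihood is a product of factors each involving at most one $\theta_j$. The $\theta_j$ are therefore independent given the $t_j$ and the sample.

Let $f_0,f_\pm$ be the densities obtained by setting $\theta_j=0,\pm$ with the other parameters fixed, and let $l_j^\pm=\prod_i(f_\pm/f_0)(X_i)$. By Lemma 3.1 and (2.1),
$$n\int(f_\pm-f_0)^2/f_0\le((1-\delta)^2+o(1))\,2r\log n .$$
Here the interval $(2,3]$ contributes $O(N\ell\log n)=o(\log n)$, and $\|\phi_t\|_2=o(A\ell^{1/2})$.

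Under $f_0$, therefore, $\log l_j^\pm$ is a sum of independent terms of size $O(A)$, with mean at least $-((1-\delta)^2+o(1))r\log n$ and variance $O(\log n)$. Call $j$ *typical* if
$$n^{-(1-\delta)r}\le l_j^\pm\le1/p_n$$
for both signs. By the inequalities of Bernstein and Markov, and since $P(\theta_j\ne0)=2p_n$, each $j$ is typical with probability at least $1-n^{-c}$. For typical $j$, each of the values $+$ and $-$ has posterior probability at least
$$p_nn^{-(1-\delta)r}/3\ge n^{\delta r/4}/3N .$$

If $j\in V$, one of these two values makes $|T(x_j)-f(x_j)|>R'$, and so makes $\Delta>R$. Take $c_1<\min(c,\delta r/4)$. With probability tending to one, fewer than $Nn^{-c_1}/2$ indices are not typical. If this occurs and $|V|\ge Nn^{-c_1}$, the posterior probability of $\Delta\le R$ is at most $\exp(-n^{\delta r/4-c_1}/6)$. QED

**Lemma 3.3.** *Let $D_j=T(x_j)-f_n(x_j)$ and $\eta^2=\tau^{-1}+\tau^{-4\alpha}$. Fix all parameters except $t_j$, with $\theta_j=0$, and let a bar denote the average over $t_j$. Then*
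$$\overline{\operatorname{Var}_fD_j}\le Cs^2(\epsilon_n+\eta^2),\qquad\overline{\operatorname{Cov}_f(D_j,f_n(x_j))}\ge-Cs^2\eta .$$

**Proof.** At $t_j=\pm1$ the bias of $f_n(x_j)$ is exactly $\mp b$. By (1.3), $E_fD_j\ge0$ at $t_j=1$, and $E_fD_j\le0$ at $t_j=-1$. The densities (3.1) are smooth in $t_j$ and bounded above and below on their common support, so we may differentiate under the expectation. Thus
$$\overline{\operatorname{Cov}_f(D_j,S)}\ge0,\qquad S=\sum_i\frac{\partial}{\partial t_j}\log f(X_i).$$

The $i$th summand is $\tanh^{-1}(\phi(X_i-x_j)/m')$, plus a constant of size $O(a/\tau)$ if $X_i\in(3,4]$. Since $\tanh^{-1}z=z+O(z^3)$,
$$\frac{m'\tau K(0)}{an}\,S=f_n(x_j)+S',\qquad\operatorname{Var}_fS'\le C\frac{\tau^2}{a^2n}\Big(\frac{a^6}\tau+\frac{a^2}{\tau^2}\Big)\le Cs^2\eta^2 .$$
Writing $v^2=\overline{\operatorname{Var}_fD_j}$, we obtain $\overline{\operatorname{Cov}_f(D_j,f_n(x_j))}\ge-Cs\eta v$. The variance condition in (1.3) gives
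$$v^2+2\,\overline{\operatorname{Cov}_f(D_j,f_n(x_j))}\le C\epsilon_ns^2 .$$
These two inequalities imply the lemma. QED

Let $Z_j$ be $f_n(x_j)$ standardized to have mean zero and variance one under $f$, and let $U_j=(T(x_j)-m')/sm^{1/2}$. If $\theta_j=0$, then

$$|E_fU_j|\le(a+b)/sm^{1/2}\to0 .\tag{3.3}$$

*Case I.* Suppose that $\sup_fP_f(\Delta>R)\to0$ along a subsequence. Choose $J$ uniformly from $\{1,\dots,N\}$, independently of everything else, and condition on $\theta_J=0$. By Lemma 3.2, $P(J\in V)\to0$. By (1.3), (3.3) and Lemma 3.3,
$$EU_J\to0,\qquad EU_J^2\le1+\epsilon+o(1),\qquad EU_JZ_J\ge1-o(1).$$
Moreover, $Z_J$ is asymptotically standard normal and has bounded fourth moment, so $U_JZ_J$ is uniformly integrable. A subsequential limit in law $(U,Z)$ therefore satisfies $EU=0$, $EU^2\le1+\epsilon$ and $EUZ\ge1$. By (3.2), with probability one
$$w_0g_+(0)-R_0\le s_0U\le w_0g_-(0)+R_0,\qquad R_0=\xi\Lambda(s_0,w_0,\epsilon).$$

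If $s_0>0$, then $\chi(z)=E(U\mid Z=z)/EUZ$ belongs to $\mathcal X(\epsilon)$. It obeys the same bounds as $U$, because the interval contains zero. Hence the infimum in (2.4), at $(s_0,w_0,\epsilon)$ and our $g$, is at most $R_0+3\delta$. If $s_0=0$, this conclusion is immediate from the last display. Since $g$ is arbitrary and $\delta$ is arbitrarily small, $\Lambda(s_0,w_0,\epsilon)\le R_0$. This is a contradiction.

*Case II.* Take $g=-|y|^\alpha$, so that $u(-g)=2^r$. Put $k=(1-\delta)k_n$ and $\Pi=1-\Phi(k)$. The hypothesis on $\alpha$ and $\epsilon_n$ gives
$$\epsilon_n+\eta^2\le3e^{-k_n^2/2}=o(\Pi).$$
In the dense design $\Pi\ge\tau^{\delta-1}$, and in the sparse design $\Pi=n^{-o(1)}$. In both, $N\Pi\to\infty$ and $p_n=o(\Pi)$.

We use the following case of Theorem 5.1 of [13]. For each $n$, take $n$ independent, identically distributed, centered vectors in dimension one or two, with coordinates bounded by $c_n$ and covariance tending to the identity. Suppose that $k\to\infty$ and $c_n^2k^6=o(n)$. Then the probability that every coordinate of their sum is at least $kn^{1/2}$ is asymptotic to the corresponding probability for normal vectors with the same covariance.

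Here $c_n^2=O(\tau)$ and $k^2=O(\log n)$. For $i\ne j$ the kernels at $x_i$ and $x_j$ have disjoint supports, so the correlation of $Z_i$ and $Z_j$ is negative and tends to zero. With Slepian's inequality we get, uniformly,
$$P_f(Z_j\ge k)\sim\Pi,\qquad P_f(Z_i\ge k,\ Z_j\ge k)\le(1+o(1))\Pi^2 .$$
By Chebyshev's inequality, at least $N\Pi/2$ indices have $Z_j\ge k$, with probability tending to one.

By Lemma 3.3, the expected number of $j$ with $\theta_j\ne0$ or $|D_j-E_fD_j|>s$ is $o(N\Pi)$. In view of (3.3), with probability tending to one at least $N\Pi/4$ indices have $U_j\ge(1-2\delta)k_n$. All of them belong to $V$, since in either design
$$(1-2\delta)k_ns-wg_-(0)\ge(1-3\delta-o(1))R_n>R'/m^{1/2}.$$
It follows that $P(\Delta\le R)\to0$, directly in the dense design and by Lemma 3.2 in the sparse design. QED

## 4. An estimate attaining the bound.

**Theorem 4.1.** *For every bounded sequence $\epsilon_n\ge0$ there are $T_n\in\mathcal C_n(\epsilon_n)$ such that, for every $\xi>1$,*
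$$\sup_{f\in\mathcal F}P_f(\Delta(T_n,f)>\xi R_n)\to0 .$$

**Proof.** By a diagonal argument we may let $T_n$ depend on $\xi$. If $\epsilon_n\le1/\tau$, then $R_n\sim s(2\log\tau)^{1/2}$, and $T_n=f_n$ will do by Lemma 2.3. We also use $f_n$ for small $n$. Assume then that $\epsilon_n>1/\tau$, and fix $0<\delta<\frac12$.

We first find a random interval $I(x)$ in which any value of the estimate is safe. We then transform the kernel estimate so that it falls in $I(x)$, with almost no change in its mean.

Take $\mathcal K$ from Lemma 2.1. For $G\in\mathcal K$ let $\hat f_G(x)=(n\ell)^{-1}\sum G((X_i-x)/\ell)$, and let $\tilde f=\operatorname{med}(m,\hat f_G,M)$ for one fixed $G$. Put
$$B_G=A\int|y|^\alpha G\,dy+w\tilde f^{1/2}(Q^{1/2}\|G\|_2+\delta),$$
$$f^+=\min_G(\hat f_G+B_G),\qquad f^-=\max_G(\hat f_G-B_G),\qquad\zeta=\max_G|\hat f_G-E\hat f_G| .$$

The function $g_x(y)=(f(x+\ell y)-f(x))/A$ belongs to $H$, and $E\hat f_G(x)=f(x)+A\int g_xG$. By Lemma 2.3 and (2.1), $\tilde f/f\to1$ uniformly in probability, and $f^-\le f\le f^+$ on $[-1,1]$ with probability tending to one. Since $A\le w\tilde f^{1/2}$ and $|y|^\alpha\pm g_x\ge0$, Lemma 2.1 gives

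$$\pm(f^\pm(x)-f(x))\le w\tilde f(x)^{1/2}(u(\pm g_x)+2\delta)+\zeta(x).\tag{4.1}$$

Applied with $g=0$, it also gives $f^+-f^-\le2(1+2\delta)w\tilde f^{1/2}$. So with $R=(1+9\delta)R_n$, the interval
$$I(x)=[f^+(x)-R\tilde f(x)^{1/2},\ f^-(x)+R\tilde f(x)^{1/2}]$$
is never empty. If $T(x)\in I(x)$ and $f^-\le f\le f^+$, then $|T-f|\le R\tilde f^{1/2}$. As $\delta$ is arbitrary, it suffices to find $T\in\mathcal C_n(\epsilon_n)$ with $T(x)\in I(x)$ for all $x$.

We choose a finite set $\mathcal Y$ of functions $\chi$ with $E\chi(Z)=0$ and $EZ\chi(Z)=1$, whose first four derivatives are bounded uniformly in $n$. It will contain, for each $g\in H$, a member satisfying

$$\max\{s\sup\chi+wu(-g),\ s\sup(-\chi)+wu(g)\}\le(1+2\delta)R_n .\tag{4.2}$$

In Case I, take a small $\beta>0$. Since $\Lambda$ is continuous and the pairs $(u(g),u(-g))$ form a bounded set, a fixed finite subset of $\mathcal X((1-\beta)\epsilon)$ satisfies (4.2) with $\delta$ in place of $2\delta$. Replace each member $\chi$ by
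$$z\mapsto t^{-1}E\chi(tz+(1-t^2)^{1/2}Z),$$
with $t<1$ close to one. This multiplies the $j$th Hermite coefficient by $t^{j-1}$, so it preserves $\mathcal X((1-\beta)\epsilon)$. It bounds the derivatives, and multiplies $\sup(\pm\chi)$ by at most $1/t$.

In Case II, put $\beta=\frac12$ and $k=(1+\delta)k_n$. Fix a smooth decreasing function $\psi_0$ which is one on $(-\infty,0]$ and zero on $[1,\infty)$. Let $\psi$ be odd with $\psi'(t)=\psi_0(|t|-k)$, and let $\mathcal Y$ consist of $\chi=\psi/E\psi'(Z)$. Then (4.2) holds, and

$$|\chi(t)-t|\le C|t|\big(e^{-k^2/2}+1_{\{|t|>k\}}\big).\tag{4.3}$$

To leave room for a small additional bias, let $f_n'$ be (1.1) with $\tau$ replaced by $\tau'=(1+\beta'\epsilon_n)\tau$. Here $\beta'>0$ is fixed so that $\beta'\epsilon_n\le\delta$ and $3\beta'(1+\epsilon_n)\le\beta/2$. Since $K(\tau'y)\le K(\tau y)$, the second moment of a summand grows by a factor of at most $(1+\beta'\epsilon_n)^2$. Also the two rescaled kernels are within $2\beta'\epsilon_n$ in $L_1$, so that $Ef_n'=Ef_n+O(\beta'\epsilon_n)$. Hence

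$$|Ef_n'-f|\le b(1+\beta'\epsilon_n)^{-\alpha},\qquad\operatorname{Var}f_n'\le(1+3\beta'\epsilon_n)\operatorname{Var}f_n .\tag{4.4}$$

Now fix $x$ and suppress it from the notation. Let
$$\lambda=\log^2(1/\rho),\qquad W=[x-\lambda/\tau',\ x+\lambda/\tau'].$$
Let $\mathcal G$ be the $\sigma$-field which records which observations fall in $W$ and the values of the others. By (2.2), $\lambda/\tau'=o(\ell)$. Since the members of $\mathcal K$ vanish near zero, $I(x)$ is $\mathcal G$-measurable.

Let $\nu$ be the number of observations in $W$. Write $E^*$ for conditional expectation given $\mathcal G$. Write $E^0$ for the expectation computed as though these $\nu$ observations were independent and uniform on $W$; it does not involve $f$. Put
$$q=E^0f_n'=\frac{\nu\tau'}{2\lambda n},\qquad\sigma^2=E^0(f_n'-q)^2=\frac{q\tau'}n\Big(\|K\|_2^2-\frac1{2\lambda}\Big),\qquad Z_n=\frac{f_n'-q}\sigma .$$

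Say that $\chi\in\mathcal Y$ *fits* if $m/2\le q\le2M$ and $q+\sigma(\chi(t)-E^0\chi(Z_n))\in I(x)$ for all real $t$. Let $F\in\mathcal G$ be the event that some member fits. On $F$ take the first such member and define

$$T(x)=q+\sigma\big(\chi(Z_n)-E^0\chi(Z_n)\big).\tag{4.5}$$

Off $F$, let $T(x)$ be the midpoint of $I(x)$. Then $T(x)\in I(x)$ always. Put $D=T-f_n'$. The following lemma is proved in Section 5.

**Lemma 4.1.** *If $m/2\le q\le2M$, then $E^0\chi(Z_n)=O(s)$ for all $\chi\in\mathcal Y$. Uniformly on $F$,*
$$E^*D=o(b\epsilon_n),\qquad E^*DZ_n=o(s\epsilon_n),\qquad E^*D^2\le(1-\beta+o(1))\epsilon_n\sigma^2 .$$

We next show that the complement of $F$ is negligible. Suppose that $|q-f|$ and $\zeta$ are both at most $\delta m^{1/2}R_n$. Then $q/f\to1$, $\tilde f/f\to1$ and $\sigma\le(1+\delta)s\tilde f^{1/2}$. By (4.1), the member of $\mathcal Y$ which satisfies (4.2) for $g_x$ fits, because
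$$(1+\delta)(1+2\delta)R_n+4\delta R_n+o(s)\le R .$$

The bias of $q$ is $O(\lambda^\alpha b)=o(s)$. The variances of $q$ and the $\hat f_G$, and the bounds on their summands, are all $O(s^2/\lambda)$. With $y=R_n/s\ge1$, Bernstein's inequality therefore gives $P(F^c)\le C\exp(-c\lambda y^2)$. Also $|T-f|\le C(R_n+\zeta)$, so $ED^4\le CR_n^4$. Since $\log(1/\epsilon_n)\le Cy^2$ and $\log(1/\rho)=\lambda^{1/2}$,

$$(ED^21_{F^c})^{1/2}\le Csy\exp(-c\lambda y^2)=o(s\rho\epsilon_n)=o(b\epsilon_n).\tag{4.6}$$

Lemma 4.1 and (4.6) give $ED=o(b\epsilon_n)$. By (4.4), the bias of $T$ is at most $b$.

On $F$ write $f_n'-Ef_n'=\sigma Z_n+(q-Ef_n')$, and note that $E|q-Ef_n'|=O(s)$. The same two results give $\operatorname{Cov}(D,f_n')=o(s^2\epsilon_n)$. Since $E\sigma^2\sim\operatorname{Var}f_n'$, they also give $ED^2\le(1-\beta+o(1))\epsilon_n\operatorname{Var}f_n'$. Thus
$$\operatorname{Var}T\le\big(1+(1-\beta+o(1))\epsilon_n\big)(1+3\beta'\epsilon_n)\operatorname{Var}f_n\le(1+\epsilon_n)\operatorname{Var}f_n .$$
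QED

## 5. Conditional moments.

It remains to prove Lemma 4.1. The delicate assertion is the one about $E^*D$, since $b\epsilon_n/s$ may be much smaller than the error of the normal approximation.

Condition on $\mathcal G$, with $m/2\le q\le2M$. Then $\sigma\asymp s$ and $\nu\asymp\lambda/s^2$. Denote the observations in $W$ by $Y_1,\dots,Y_\nu$. Under $E^0$, $Z_n=\sum z_i$, where the $z_i$ are independent and centered, $E^0z_i^2=1/\nu$, and $|z_i|\le Cs$. All moments of $Z_n$ are therefore bounded. Lindeberg's replacement argument gives

$$|E^0\Psi(Z_n)-E\Psi(Z)|\le Cs\sup|\Psi'''|\tag{5.1}$$

for smooth $\Psi$. Taking $\Psi=\chi$ proves the first assertion.

Put $\omega(t)=\chi(t)-t$, so that $D=\sigma(\omega(Z_n)-E^0\omega(Z_n))$ on $F$. If $S$ is a variable each of whose $E^0$-moments is bounded in $n$, then

$$E^0\big[(|\omega(Z_n)|+\omega(Z_n)^2)\,|S|\big]=O(\epsilon_n^{1+\delta}).\tag{5.2}$$

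In Case I this says only that the left side is bounded. In Case II we have $sk^3\to0$, so Bernstein's inequality gives
$$P^0(|Z_n|>k)\le Ce^{-k^2/2}=C\epsilon_n^{(1+\delta)^2}.$$
Then (5.2) follows from (4.3) and Hölder's inequality.

The true conditional density of $Y_i$ with respect to the uniform law on $W$ is $1+h$, where $E^0h(Y_i)=0$ and $|h|\le C\lambda^\alpha b$. Put $\varrho=\lambda^{3/2}\rho\to0$, so that $\nu\sup h^2\le C\varrho^2$. Write the likelihood ratio as
$$\mathcal L=\prod_i(1+h(Y_i))=1+\Xi+\Theta,\qquad\Xi=\sum_ih(Y_i).$$
We have $0\le\Xi-\log\mathcal L\le C\varrho^2$, and $E^0e^{t\Xi}\le e^{Ct^2\varrho^2}$ for all real $t$ by Hoeffding's lemma. Hence all moments of $\mathcal L$, $\Xi/\varrho$ and $\Theta/\varrho^2$ are bounded. Now

$$E^*D=\sigma E^0[\omega(Z_n)\Xi]+\sigma E^0[\omega(Z_n)\Theta].\tag{5.3}$$

By (5.2), the second term is $O(s\varrho^2\epsilon_n^{1+\delta})=O(b\epsilon_n\lambda^3\rho)=o(b\epsilon_n)$.

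For the first term we combine two bounds. By (5.2), $E^0[\omega(Z_n)\Xi]=O(\varrho\epsilon_n^{1+\delta})$. Next let $\Omega(t)=E^0\omega(Z_n-z_1+t)$. Since $E\omega'(Z)=EZ\chi(Z)-1=0$, (5.1) and the boundedness of $\omega''$ show that $\Omega'(t)=O(s)$ for $|t|\le Cs$. Therefore
$$|E^0[\omega(Z_n)\Xi]|=\nu\,\big|E^0[h(Y_1)(\Omega(z_1)-\Omega(0))]\big|\le Cs\nu^{1/2}\sup|h|\le Cs\varrho .$$
The first term of (5.3) is thus at most
$$Cs\varrho\min(s,\epsilon_n^{1+\delta})\le Cb\epsilon_n\lambda^{3/2}s^{\delta/(1+\delta)}$$
in absolute value. This is $o(b\epsilon_n)$, because $\lambda=O(\log^2n)$ and $s\le n^{-c}$ by (2.2).

Finally, in Case II, (5.2) with $S=1$, $\mathcal L$ and $Z_n\mathcal L$ gives $E^*D^2=o(\epsilon_n\sigma^2)$ and $E^*|DZ_n|=o(s\epsilon_n)$. In Case I, the central limit theorem, the moment bounds, and $E^0(\mathcal L-1)^2\to0$ give
$$E^*DZ_n/\sigma\to EZ\omega(Z)=0,\qquad E^*D^2/\sigma^2\to E\chi(Z)^2-1\le(1-\beta)\epsilon$$
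for each of the finitely many $\chi\in\mathcal Y$. QED

## REFERENCES

[1] Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.* **1** 1071–1095.

[2] Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* **51** 1510–1533.

[3] Derumigny, A. and Schmidt-Hieber, J. (2023). Lower bounds for the trade-off between bias and mean absolute deviation. arXiv:2303.11706.

[4] Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* **99** 145–170.

[5] Efron, B. and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators. Part I: The Bayes case. *J. Amer. Statist. Assoc.* **66** 807–815.

[6] Giné, E. and Guillou, A. (2002). Rates of strong uniform consistency for multivariate kernel density estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **38** 907–921.

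[7] Hampel, F. R. (1974). The influence curve and its role in robust estimation. *J. Amer. Statist. Assoc.* **69** 383–393.

[8] Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

[9] Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theor. Prob. Appl.* **38** 737–743.

[10] Korostelev, A. and Nussbaum, M. (1999). The asymptotic minimax constant for sup-norm loss in nonparametric density estimation. *Bernoulli* **5** 1099–1118.

[11] Low, M. G. (1995). Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.* **23** 824–835.

[12] Stute, W. (1982). A law of the logarithm for kernel density estimators. *Ann. Probab.* **10** 414–422.

[13] Woodroofe, M. (1967). On the maximum deviation of the sample density. *Ann. Math. Statist.* **38** 475–481.
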